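\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\rk}{rk}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Nm}{\mathrm{N}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\title{Private Information Retrieval with Uniform Queries from MSRD-Coded Databases: Optimal Rate and Uniqueness of Linearized Reed--Solomon Codes}
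\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study private information retrieval (PIR) from locally repairable databases with $g$ servers of locality $r$, any $t$ of which may collude. Using linearized Reed--Solomon codes over $\F_{q^r}$ with $q>g$, Mart\'inez-Pe\~nas obtained the rate $(N-k-rt+1)/N$, where $N=gr$ and $k\leq N-rt$ is the code dimension. In that scheme, responses are $\F_q$-linear combinations of stored symbols, and any $t$ servers see uniformly distributed queries. We determine the limits of all schemes with these two properties, for sufficiently many files and for every linear maximum sum-rank distance (MSRD) outer code over every extension $\F_{q^e}$. First, the rate cannot be increased. Second, if $r\geq2$ and $2\leq k<N-rt$, it is attained only by linearized Reed--Solomon codes over $\F_{q^r}$, up to extension of scalars and scaling of the blocks. Hence $q>g$ and $r\mid e$ are necessary. Moreover, every other MSRD code loses at least $2/N^5$ in rate, whatever the field size, folding and number of iterations. Third, no such scheme attains the rate announced for unequal localities. The main tool is a stable inverse theorem for coordinate-wise matrix products. We also show that the rate bound fails without uniformity, and that it fails for MDS codes in general.
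\end{abstract}

\section{Introduction} \label{sec intro}

In private information retrieval (PIR) \cite{chor}, a user downloads one of $m$ files while hiding from the servers which file it is. The \textit{rate} of a scheme is the ratio between the file size and the size of the download. If the files are stored with an $(N,k)$ generalized Reed--Solomon (GRS) code and any $\tau$ nodes may collude, the scheme of \cite{hollanti} has rate $(N-k-\tau+1)/N$. It works because the coordinate-wise product of two GRS codes is small.

Mart\'inez-Pe\~nas \cite{MP} carried this method over to maximally recoverable locally repairable codes (MR-LRCs). Each of $g$ servers is a local group holding $r$ non-redundant symbols per codeword. The outer code, of length $N=gr$, is a linearized Reed--Solomon (LRS) code \cite{lrs, universal}, and coordinate-wise products are replaced by block-wise products of $r\times r$ matrices over $\F_q$. Against $t$ colluding servers, this gives the rate
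\begin{equation} \label{eq rate}
R=\frac{N-k-rt+1}{N}
\end{equation}
over the field $\F_{q^r}$, provided that $q>g$. Privacy holds because the queries seen by any $t$ servers are uniformly distributed. We call schemes of this kind \textit{$t$-uniform} (Definition \ref{def scheme}).

LRS codes have maximum sum-rank distance (MSRD). This property makes them compatible with all local codes over $\F_q$ and with $\F_q$-linear network coding. There are many other MSRD codes, and they exist for every $q$ over a large enough extension $\F_{q^e}$ \cite{gabidulin}. One may therefore hope that another MSRD code, or queries designed jointly over many iterations, would give a higher rate or remove the condition $q>g$.

In this work, we show that neither is possible for $t$-uniform schemes with more than $2r^2kt+g$ files (Theorem \ref{th main}). No linear MSRD code admits a rate larger than (\ref{eq rate}). If $r\geq2$ and $2\leq k<N-rt$, a code that comes closer than $2/N^5$ to (\ref{eq rate}) is an LRS code over $\F_{q^r}$, up to extension of scalars and scaling of the blocks. In particular, $q>g$ and the field has at least $(g+1)^r$ elements. The gap does not depend on $q$, $e$, the folding or the number of iterations, so other codes cannot reach (\ref{eq rate}) even in a limit. We do not claim that the size of the gap is optimal. Finally, an extension to unequal localities is announced in \cite[Subsec. 5.1]{MP}. We prove that no $t$-uniform scheme for an MSRD code attains the rate stated there (Theorem \ref{th unequal}).

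Uniformity is a real restriction. It is stronger than privacy, and when $r$ divides $k$ there are private, non-uniform queries that exceed (\ref{eq rate}) by $(r-1)/N$ (Subsection \ref{subsec hypotheses}). Our results thus give the limits of the method of \cite{MP}, not the unrestricted PIR capacity.

The closest earlier results concern the Hamming metric. The product of a $k$-dimensional MDS code and an $\ell$-dimensional code of full support has dimension at least $\min\{N,k+\ell-1\}$ \cite{randriam}. Mirandola and Z\'emor \cite[Th. 4.2]{MZ} proved that two MDS codes with $k,\ell\geq2$ whose product has dimension $k+\ell-1\leq N-2$ are (possibly extended) GRS codes. See also \cite{marquez, inverse}. In our terms, these works treat $r=e=1$ and a single iteration. Converses for restricted classes of linear PIR schemes on MDS-coded nodes appear in \cite{holzbaur, sunzhang}. They do not apply here, since our servers combine $r$ nodes and collude only as whole groups.

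Products of matrix spaces were studied in \cite{DMR} over the complex numbers and in \cite{RECP} for rank-metric codes. These works bound the transitivity or the rank distance of the spaces involved. Bounds on the number of blocks of an MSRD code are given in \cite{BGR, AZ}. Such bounds cannot yield $q>g$ for large $e$, because the codes then exist. We know of no earlier converse or inverse theorem for the products of \cite{MP}. The main difficulty is that nothing in our hypotheses mentions the field $\F_{q^r}$, which has to be constructed from the smallness of the product. Once it is found, we use two known ideas: the decomposition of a code with two large idealizers into Galois components \cite{CMPZ}, and the repeated intersection of a code with its shifts \cite[Lemma 4.4]{MZ}, \cite{HTM}.

Section \ref{sec model} describes the model and reduces it to a problem on products. Section \ref{sec products} proves the lower bound and the inverse theorem for products. Section \ref{sec optimal} derives the optimal rate and field size. Section \ref{sec further} treats unequal localities and the need for each hypothesis.

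\section{Private information retrieval with uniform queries} \label{sec model}

In this section, we fix the storage codes and the schemes to which our bounds apply.

Let $q$ be a prime power, let $\F=\F_{q^e}$, and write $[g]=\{1,\ldots,g\}$. A \textit{split space} is an $\F_q$-vector space with a decomposition $P=P_1\oplus\cdots\oplus P_g$ into \textit{blocks}. For $J\subseteq[g]$, we set $P_J=\bigoplus_{j\in J}P_j$. A subspace is \textit{split} if it is a sum of subspaces of the blocks. A linear map between split spaces is \textit{split} if it is block-diagonal. Kernels and images of split maps are split.

Let $V$ be the split space with blocks $V_j=\F_q^r$ (column vectors), and let $N=gr$. We regard a row vector $\bz\in\F^N$ as an $\F_q$-linear map $V\to\F$. More generally, a \textit{code} on $P$ is an $\F$-linear space of $\F_q$-linear maps $P\to\F$. Juxtaposition denotes composition. Dimensions of codes are taken over $\F$, and all other dimensions over $\F_q$. For a space of maps $\cA$ and a subspace $H$ of their domain, $\cA|_H$ is the space of restrictions to $H$, and $\cA(H)$ is the space of maps in $\cA$ that vanish on $H$.

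\begin{definition}[\textbf{MSRD codes \cite{lrs, universal}}] \label{def MSRD}
A $k$-dimensional code $\cC$ on a split space is \textit{MSRD} if $\dim\cC|_P=\min\{k,\dim P\}$ for every split subspace $P$.
\end{definition}

For $\cC\subseteq\F^N$, this says that $\cC\diag(A_1,\ldots,A_g)$ is MDS for all invertible $A_j\in\F_q^{r\times r}$. Hence $\cC$ gives an MR-LRC for every choice of generator matrices of local MDS codes over $\F_q$ \cite{universal}. As in \cite{MP}, the local parities play no further role. We will use two immediate consequences of the definition. If $\lambda$ is a split map, and $P,P'$ are split subspaces with $P\cap P'=0$ and $\dim P\leq k$, then
\begin{equation} \label{eq MSRD}
\dim\cC\lambda=\min\{k,\rk\lambda\}\quad\text{and}\quad\dim\cC(P)|_{P'}=\min\{k-\dim P,\dim P'\}.
\end{equation}
In particular, $\cC(P)|_{P'}$ is MSRD. Also, if $\dim P=k-1$, a non-zero word of $\cC(P)$ is injective on each block $V_j$ with $P_j=0$.

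\begin{definition}[\textbf{Square LRS codes}] \label{def LRS}
Assume that $r\mid e$ and let $K=\F_{q^r}\subseteq\F$. Let $\sigma$ generate $\Gal(K/\F_q)$, and put $\Nm_n(a)=a\sigma(a)\cdots\sigma^{n-1}(a)$. Choose $a_1,\ldots,a_g\in K^*$ with distinct norms $\Nm_r(a_j)\in\F_q^*$, choose $\omega_1,\ldots,\omega_g\in\F^*$, and identify each $V_j$ with $K$ by some $\F_q$-linear isomorphism. Define $\bw_n\in\F^N$ by
\begin{equation} \label{eq LRS}
\bw_n(\beta)=\omega_j\Nm_n(a_j)\sigma^n(\beta),\quad\text{for }\beta\in V_j\text{ and }j\in[g].
\end{equation}
For $k\leq N$, we call $\langle\bw_0,\ldots,\bw_{k-1}\rangle_\F$ a \textit{square LRS code}.
\end{definition}

Such a code can exist only if $q>g$. It is MSRD of dimension $k$. For $\F=K$ and $\omega_j=1$ this is \cite[Th. 4]{lrs}, and the ranks in Definition \ref{def MSRD} are unchanged by extending scalars or scaling blocks. The outer codes used in \cite{MP} are square LRS codes.

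The database consists of $m$ files in $\F^{b\times k}$, where $b$ is the folding parameter. Their $mb$ rows are encoded into words $\bz^1,\ldots,\bz^{mb}$ of a $k$-dimensional code $\cC\subseteq\F^N$, and server $j$ stores the $j$th block of each word. We treat all $s$ iterations of a scheme at once. Let $U$ be the split space with blocks $U_j=\F_q^{rs}$.

\begin{definition}[\textbf{Uniform PIR schemes}] \label{def scheme}
Let $t\geq1$. A \textit{$t$-uniform scheme} with $s$ iterations assigns to each file index a random tuple of split maps $Q^1,\ldots,Q^{mb}:U\to V$, independent of the files. Server $j$ receives the blocks $Q^\ell_j\in\F_q^{r\times rs}$ and returns the $j$th block of
$$ \sum_{\ell=1}^{mb}\bz^\ell Q^\ell\in\F^{sN}. $$
For each file index, we require the following:
\begin{enumerate}
\item The queries and the responses determine the requested file.
\item For every $T\subseteq[g]$ of size $t$, the tuple $(Q^\ell_j)_{j\in T,\,\ell\in[mb]}$ is uniformly distributed over all tuples of matrices of that size.
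\end{enumerate}
The \textit{rate} of the scheme is $R=bk/(sN)$.
\end{definition}

For $e=r$, these are the responses and the rate of \cite[Sec. 2]{MP}, with each query written as a matrix over $\F_q$. Item 2 is what the privacy proof in \cite[Subsec. 4.1]{MP} establishes, since the iterations there are independent. We assume nothing else about the queries or the decoder.

\begin{definition}
An $\F_q$-linear space $\cD$ of split maps $U\to V$ is \textit{$t$-uniform} if it projects onto $\prod_{j\in T}\Hom(U_j,V_j)$ for every $T\subseteq[g]$ of size $t$. The \textit{coordinate-wise matrix product} of $\cC$ and $\cD$ is the code
$$ \cC*\cD=\langle\bz D\mid\bz\in\cC,\ D\in\cD\rangle_\F\subseteq\F^{sN}. $$
\end{definition}

\begin{lemma} \label{lemma reduction}
Let $m>2r^2kt+g$. If $\cC$ has a $t$-uniform scheme with $s$ iterations and rate $R\geq1/(2N)$, then there is a $t$-uniform space $\cD$ such that
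$$ R\leq1-\frac{\dim(\cC*\cD)}{sN}. $$
\end{lemma}
\begin{proof}
We have $s\leq2bk$, and hence $(m-1)b\geq r^2st+g$. Fix the requested file, and let $\cD$ be the span of the $(m-1)b$ maps $Q^\ell$ that belong to the other files. For a given $T$, their projections are independent and uniform in a space of dimension $r^2st$. A union bound over hyperplanes shows that they fail to span it with probability less than $q^{r^2st-(m-1)b}\leq2^{-g}$. There are fewer than $2^g$ sets $T$, so $\cD$ is $t$-uniform with positive probability.

Fix such queries. As the other files vary, their contribution to the response runs through all of $\cC*\cD$. By Item 1, the requested file therefore maps injectively into $\F^{sN}/(\cC*\cD)$. Thus $bk\leq sN-\dim(\cC*\cD)$.
\end{proof}

\section{Small coordinate-wise matrix products} \label{sec products}

In this section, we bound $\dim(\cC*\cD)$ from below and find all codes that come close to the bound.

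Throughout, $\cC\subseteq\F^N$ is MSRD of dimension $k\geq1$, the space $\cD$ is $t$-uniform, and $k+rt\leq N$. Fix $T\subseteq[g]$ of size $t$, and set
$$ S=[g]\setminus T,\qquad M=\dim V_S=N-rt,\qquad\cE=\cC*\cD,\qquad\cE_0=\cE(U_T). $$
We regard $\cE_0$ as a code on $U_S$. For $i\in T$ and a subspace $P\subseteq V_i$, define
$$ \cX^i=\cD(U_{T\setminus\{i\}})\quad\text{and}\quad\cX^i_P=\{D\in\cX^i\mid D(U_i)\subseteq P\}. $$
By uniformity, $\cX^i$ projects onto $\Hom(U_j,V_j)$ for each $j\in S\cup\{i\}$. The case $j=i$ shows that
\begin{equation} \label{eq sum}
\cX^i=\sum_v\cX^i_{\langle v\rangle},\quad\text{where $v$ runs through a basis of $V_i$.}
\end{equation}

\subsection{The lower bound} \label{subsec lower}

\begin{lemma} \label{lemma information}
Let $\bz\in\F^N$ be injective on $V_j$, and let $\cA\subseteq\Hom(H,V_j)$ be an $\F_q$-linear space. Then $\dim\langle\bz\cA\rangle_\F\geq(\dim\cA)/r$.
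\end{lemma}
\begin{proof}
Let $h=\dim\langle\bz\cA\rangle_\F$, and choose $h$ vectors of $H$ that form an information set of this code. If $D\in\cA$ vanishes on them, then $\bz D=0$, and so $D=0$. Hence $\dim\cA\leq rh$.
\end{proof}

The next bound holds on every split subspace, and the inverse theorem depends on this.

\begin{proposition} \label{prop lower}
It holds that $\dim\cE=srt+\dim\cE_0$ and, for every split $H\subseteq U_S$,
$$ \dim\cE_0|_H\geq\frac{k-1}{M}\dim H. $$
In particular, $\dim(\cC*\cD)\geq s(k+rt-1)$.
\end{proposition}
\begin{proof}
Take $D\in\cD$ with a single non-zero column in the blocks of $T$, and $\bz\in\cC$ not vanishing on that column. The resulting words show that $\cE|_{U_T}$ is the full space, which proves the first claim.

Write $k-1=r\kappa+\rho$ with $0\leq\rho<r$, so that $\kappa<|S|$. Fix $i\in T$, a set $A\subseteq S$ of size $\kappa$, and $j_0\in S\setminus A$.

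For $j\in A$, there is by (\ref{eq MSRD}) a word $\bz\in\cC(V_i\oplus V_{A\setminus\{j\}})$ that is non-zero on $V_j$. The words of $\bz\cX^i$ lie in $\cE_0$, vanish on $U_{A\setminus\{j\}}$, and span the full space on $U_j$. Hence $\dim\cE_0|_{H_A}=\dim H_A$.

Next, restrict the $r$ summands in (\ref{eq sum}) to $H_{j_0}$. Their sum has dimension $r\dim H_{j_0}$. Choose $\rho$ of them one at a time, each time with the largest possible gain in dimension. The gains do not increase, so we obtain $P\subseteq V_i$ of dimension $\rho$ with $\dim\cX^i_P|_{H_{j_0}}\geq\rho\dim H_{j_0}$. A non-zero $\bz\in\cC(P\oplus V_A)$ is injective on $V_{j_0}$, and $\bz\cX^i_P\subseteq\cE_0(U_A)$. By Lemma \ref{lemma information},
$$ \dim\cE_0|_H\geq\dim H_A+\frac{\rho}{r}\dim H_{j_0}. $$
Now average over $A$ and $j_0$. Each $\dim H_j$ receives the coefficient $(\kappa+\rho/r)/|S|=(k-1)/M$. The last claim is the case $H=U_S$.
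\end{proof}

Define the \textit{excess} of the product as
$$ \eta=\dim(\cC*\cD)-s(k+rt-1)\geq0. $$
Since $\dim\cE_0=s(k-1)+\eta$, Proposition \ref{prop lower} gives, for every split $H\subseteq U_S$,
\begin{equation} \label{eq shortened}
\dim\cE_0(H)\leq\frac{k-1}{M}\dim(U_S/H)+\eta.
\end{equation}

\subsection{Maps between codes forced by a small excess} \label{subsec maps}

For a code $\cA$ on $P'$ and a code $\cB$ on $P$, let
$$ [\cA,\cB]=\{\lambda:P\to P'\text{ split}\mid\cA\lambda\subseteq\cB\}. $$
The algebra $[\cA,\cA]$ is the right idealizer of $\cA$.

\begin{lemma} \label{lemma kernel}
Let $\cA$ and $\cB$ be MSRD of dimensions $k_1\geq1$ and $k_2<\dim P$. Then every non-zero $\lambda\in[\cA,\cB]$ satisfies $\dim\ker\lambda\leq k_2-k_1$. In particular, if $\cA$ is an MSRD code on $V_S$ with $1\leq\dim\cA<M$, then $[\cA,\cA]$ is a field of degree at most $r$ over $\F_q$.
\end{lemma}
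\begin{proof}
Let $d=\dim\ker\lambda$. Since $0\neq\cA\lambda\subseteq\cB(\ker\lambda)$, we get $\min\{k_1,\dim P-d\}\leq k_2-d$. As $k_2<\dim P$, this means that $k_1\leq k_2-d$.

It follows that $[\cA,\cA]$ is a finite division ring, hence a field. Evaluation at a non-zero vector of a block embeds it in that block.
\end{proof}

For each $i\in T$, use (\ref{eq sum}) to choose a non-zero $v_i\in V_i$ such that
$$ \cA_i=\cX^i_{\langle v_i\rangle}|_{U_S}\quad\text{satisfies}\quad\dim\cA_i\geq rs. $$
This is possible because $\dim\cX^i|_{U_S}\geq r^2s$. Put $\cC_i=\cC(\langle v_i\rangle)|_{V_S}$ and $W_i=\langle v_i\rangle\oplus V_S$. The code $\cC_i$ is MSRD of dimension $k-1$, and $\cC_iD\subseteq\cE_0$ for all $D\in\cA_i$.

\begin{proposition} \label{prop maps}
Assume that $r\geq2$, $2\leq k<M$ and $2rM^3\eta<s$. Then, for all $i,j\in T$:
\begin{enumerate}
\item $\dim[\cC_j,\cC_i]\geq r$.
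\item $\dim[\cC,\cC|_{W_i}]\geq r$.
\end{enumerate}
\end{proposition}
\begin{proof}
We filter $U_S$ by kernels of queries and show that, on most steps, the product is as small as it can be. Fix $i\in T$.

\textbf{Item 1:} Put $H_0=U_S$. As long as $\cA_i$ does not vanish on $H_{n-1}$, choose $D_n\in\cX^i_{\langle v_i\rangle}$ that is non-zero on $H_{n-1}$, and set $H_n=H_{n-1}\cap\ker D_n$. Let $H_h$ be the last space. (In this proof, subscripts of $H$ and $D$ denote steps, not blocks.) For a space $\cB$ of maps on $H_0$, write $\gr_n\cB=\cB(H_n)|_{H_{n-1}}$, a space of maps on $H_{n-1}/H_n$. Then
\begin{equation} \label{eq graded}
\sum_{n=1}^h\dim\gr_n\cB=\dim\cB(H_h).
\end{equation}

The map $D_n$ embeds $H_{n-1}/H_n$ in $V_S$, so $p_n=\dim(H_{n-1}/H_n)$ lies in $[M]$. The code $\gr_n\cE_0$ contains $\cC_iD_n$, which has dimension $\min\{k-1,p_n\}$ on this quotient. Therefore
$$ \varepsilon_n=\dim\gr_n\cE_0-\frac{k-1}{M}p_n $$
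is a non-negative multiple of $1/M$. Call step $n$ \textit{tight} if $\varepsilon_n=0$. Since $0<k-1<M$, a tight step has $p_n=M$ and $\gr_n\cE_0=\cC_iD_n$. By (\ref{eq shortened}) and (\ref{eq graded}), $\sum_n\varepsilon_n\leq\eta$, so at most $M\eta$ steps are not tight. The number $\mu$ of tight steps is at most $s$, because $\dim U_S=sM$.

At a tight step, each element of $\gr_n\cA_j$ has the form $\lambda D_n$ for a split map $\lambda:V_S\to V_S$. Moreover $\cC_j\lambda D_n\subseteq\gr_n\cE_0=\cC_iD_n$, so $\lambda\in[\cC_j,\cC_i]$. At any other step, $\dim\gr_n\cA_j\leq rp_n\leq rM$. By (\ref{eq graded}),
\begin{equation} \label{eq first count}
\dim\cA_j(H_h)\leq\mu\dim[\cC_j,\cC_i]+rM^2\eta.
\end{equation}
For $j=i$, the left-hand side is $\dim\cA_i\geq rs$, and $\dim[\cC_i,\cC_i]\leq r$ by Lemma \ref{lemma kernel}. Hence
\begin{equation} \label{eq mu}
s-\mu\leq M^2\eta.
\end{equation}
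Thus $\dim H_h\leq M(s-\mu)\leq M^3\eta$, and so $\dim\cA_j(H_h)\geq rs-rM^3\eta$ for every $j\in T$. Now (\ref{eq first count}) gives
$$ s\dim[\cC_j,\cC_i]\geq rs-2rM^3\eta>(r-1)s. $$

\textbf{Item 2:} Keep only the maps of the tight steps, in the same order, and rename them $D_1,\ldots,D_\mu$. We now filter $U_i\oplus U_S$. Write the common kernel of $D_1,\ldots,D_n$ on this space as $G_n\oplus H_n$, with $G_n\subseteq U_i$ and $H_n\subseteq U_S$, and let $\gr_n$ refer to the new filtration. Discarding maps only enlarges the common kernels, so $D_n$ still maps $H_{n-1}$ onto $V_S$. Let $\chi_n=\dim(G_{n-1}/G_n)\in\{0,1\}$. Then $D_n$ identifies the $n$th quotient with $W_i$ if $\chi_n=1$, and with $V_S$ if $\chi_n=0$.

Regard $\cE_1=\cE(U_{T\setminus\{i\}})$ and $\cX^i$ as spaces of maps on $U_i\oplus U_S$. The code $\gr_n\cE_1$ contains $\cC D_n$, which has dimension $k$. By restricting first to $U_i$ and then using (\ref{eq shortened}), we get
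$$ \dim\cE_1(G_\mu\oplus H_\mu)\leq\dim(U_i/G_\mu)+\dim\cE_0(H_\mu)\leq\sum_n\chi_n+(k-1)\mu+\eta. $$
By (\ref{eq graded}), this reads
$$ \sum_{n=1}^\mu\big((\dim\gr_n\cE_1-k)+(1-\chi_n)\big)\leq\eta. $$
So all but at most $\eta$ steps have $\chi_n=1$ and $\gr_n\cE_1=\cC D_n$. As in Item 1, at these steps $\gr_n\cX^i\subseteq[\cC,\cC|_{W_i}]D_n$. At the others, $\dim\gr_n\cX^i\leq r(M+1)$. If Item 2 were false, we would have
$$ \dim\cX^i(G_\mu\oplus H_\mu)\leq(r-1)\mu+r(M+1)\eta. $$
On the other hand, $\cX^i$ projects onto $\Hom(U_i,V_i)$, and $\dim H_\mu=M(s-\mu)\leq M^3\eta$. Hence
$$ \dim\cX^i(G_\mu\oplus H_\mu)\geq r\dim(U_i/G_\mu)-r\dim H_\mu\geq r(\mu-\eta)-rM^3\eta. $$
The two bounds give $\mu\leq r(M^3+M+2)\eta$. By (\ref{eq mu}), and since $M\geq3$,
$$ s\leq(rM^3+rM+2r+M^2)\eta\leq2rM^3\eta, $$
which contradicts the hypothesis.
\end{proof}

\subsection{The inverse theorem} \label{subsec inverse}

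The conclusions of Proposition \ref{prop maps} no longer involve the queries. We now show that they determine the form of the code.

\begin{theorem} \label{th inverse}
Let $r\geq2$ and $2\leq k<M=N-rt$. Let $\cC\subseteq\F^N$ be MSRD of dimension $k$, and let $\cD$ be $t$-uniform. If
$$ \dim(\cC*\cD)<s\left(k+rt-1+\frac{1}{2rM^3}\right), $$
then $\cC$ is a square LRS code. In particular, $r\mid e$ and $q>g$.
\end{theorem}
\begin{proof}
Proposition \ref{prop maps} applies. Write $\cC_S=\cC|_{V_S}$, and note that the restriction $\cC\to\cC_S$ is bijective.

\textbf{Step 1, A field of degree $r$ acts on $\cC$:} By Lemma \ref{lemma kernel}, $K=[\cC_S,\cC_S]$ is a field of degree at most $r$, and the non-zero elements of $[\cC,\cC|_{W_i}]$ are injective for each $i\in T$. Restriction to $V_S$ therefore embeds $[\cC,\cC|_{W_i}]$ in $K$. By Item 2 of Proposition \ref{prop maps}, $K$ has degree $r$, and each $\lambda\in K$ extends uniquely to an element of $[\cC,\cC|_{W_i}]$. This defines $\lambda v_i$ for $i\in T$. Choose also a non-zero $v_j\in V_j$ for each $j\in S$. For every $j\in[g]$, the map $\lambda\mapsto\lambda v_j$ is then a linear bijection $K\to V_j$.

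For $\bz\in\cC$ and $\lambda\in K$, let $\bz^\lambda$ be the word of $\cC$ that agrees with $\bz\lambda$ on $V_S$. Then $\bz^\lambda(v_j)=\bz(\lambda v_j)$ for all $j\in[g]$, and $(\bz^\lambda)^\beta=\bz^{\lambda\beta}$. Hence
$$ \bz^\lambda(\beta v_j)=\bz^{\lambda\beta}(v_j)=\bz((\lambda\beta)v_j),\quad\text{for }\beta\in K. $$
From now on, we identify each $V_j$ with $K$ by the bijection above, so that $v_j=1$. The last formula says that $\cC\lambda\subseteq\cC$, where $\lambda\in K$ acts on $V=K^g$ as a scalar.

\textbf{Step 2, A semilinear operator:} Fix $i\in T$. By Lemma \ref{lemma kernel} and Item 1 of Proposition \ref{prop maps}, $K'=[\cC_i,\cC_i]$ is a field of degree $r$. The space $X=[\cC_i,\cC_S]$ contains the identity and satisfies $K'XK=X$. By Lemma \ref{lemma kernel},
\begin{equation} \label{eq corank}
\dim\ker f\leq1\quad\text{for all non-zero }f\in X.
\end{equation}
Evaluation at two independent vectors of a block gives $\dim X\leq2r$. Suppose that $\dim X=r$. Then $K'=X=K$, so $\cC(\langle v_i\rangle)$ is stable under $K$ and vanishes on all of $V_i$. This contradicts (\ref{eq MSRD}), since $k,r\geq2$. Hence $\dim X=2r$.

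Choose an isomorphism of $\F_q$-algebras $\psi:K\to K'$, and define an invertible split map $\theta$ on $V_S$ by $\theta(\lambda v_j)=\psi(\lambda)v_j$. Then $K'\theta=\theta K$, so $\theta^{-1}X$ is stable under $K$ on both sides.

Every split endomorphism of $V_S=K^S$ can be written uniquely as $\sum_\phi\mathbf{a}_\phi\phi$, with $\phi\in\Gal(K/\F_q)$ and $\mathbf{a}_\phi\in K^S$. Right multiplication by a primitive element $\gamma\in K$ is left $K$-linear. It acts on the summands $K^S\phi$ by the distinct eigenvalues $\phi(\gamma)$. Hence $\theta^{-1}X=Ky\oplus Ky'$, where each of $y,y'$ has the form $\mathbf{a}\phi$. By (\ref{eq corank}) and $r\geq2$, no entry of these vectors $\mathbf{a}$ is zero. So $y$ and $y'$ are invertible and normalize $K$. Replace $\theta$ by $\theta y$ and put $x=y^{-1}y'$. We obtain
$$ K'\theta=\theta K,\qquad X=\theta(K\oplus Kx),\qquad x(\beta)=a_j\sigma(\beta)\quad\text{for }\beta\in V_j,\ j\in S, $$
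for some $a_j\in K^*$ and $\sigma\in\Gal(K/\F_q)$.

The non-zero map $x-a_j$ vanishes on the fixed field of $\sigma$ in $V_j$. By (\ref{eq corank}), $\sigma$ generates the Galois group. If $a_j$ and $a_{j'}$ had the same norm for distinct $j,j'\in S$, Hilbert's Theorem 90 would give $\beta\in K^*$ with $a_{j'}=a_j\sigma(\beta)/\beta$. Then $x-a_{j'}$ would vanish at $\beta\in V_j$ and at $1\in V_{j'}$, against (\ref{eq corank}). So the norms are distinct.

Consequently, $x^r$ acts on the blocks by distinct scalars of $\F_q$, and the projections onto the blocks are polynomials in $x^r$. Since $K$ and $\sigma$ generate $\End_{\F_q}(K)$, the algebra generated by $K$ and $x$ contains all split endomorphisms of $V_S$. A non-zero code that is stable under this algebra contains a non-zero word vanishing on a split hyperplane. As $k\leq M-1$, we conclude that
\begin{equation} \label{eq irreducible}
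\text{no non-zero subcode of $\cC_S$ is stable under both $K$ and $x$.}
\end{equation}

\textbf{Step 3, The blocks in $S$:} The code $\cG=\cC_i\theta$ is a hyperplane of $\cC_S$. It is stable under $K$, and $\cG x\subseteq\cC_S$. For $n\geq1$, let
$$ \cG_n=\{\bw\in\cG\mid\bw,\bw x,\ldots,\bw x^{n-1}\in\cG\}. $$
These codes are stable under $K$. Since $\cG_nx^n\subseteq\cC_S$, the codimension of $\cG_{n+1}$ in $\cG_n$ is at most $1$. If $\cG_{n+1}=\cG_n$, then $\cG_n$ is stable under $x$, hence zero by (\ref{eq irreducible}). It follows that $\cG_{k-1}$ is spanned by a single non-zero word $\bw$.

For $\lambda\in K$ we have $\bw\lambda=\iota(\lambda)\bw$, where $\iota:K\to\F$ is a homomorphism of $\F_q$-algebras. Hence $r\mid e$, and we identify $K$ with a subfield of $\F$ through $\iota$. Then $\bw x^n\lambda=\sigma^n(\lambda)\bw x^n$. The words $\bw,\bw x,\ldots,\bw x^{k-1}$ are linearly independent, since otherwise their span would violate (\ref{eq irreducible}). So they are the restrictions of a basis $\bw_0,\ldots,\bw_{k-1}$ of $\cC$.

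By Step 1, $\bw_n\lambda$ and $\sigma^n(\lambda)\bw_n$ are both words of $\cC$. They agree on $V_S$, so they are equal. Writing $\omega_{j,n}=\bw_n(v_j)$, we get
$$ \bw_n(\beta)=\omega_{j,n}\sigma^n(\beta),\quad\text{for }\beta\in V_j\text{ and all }j\in[g]. $$
For $j\in S$, the formula for $x$ gives $\omega_{j,n}=\omega_{j,0}\Nm_n(a_j)$.

\textbf{Step 4, The blocks in $T$:} Let $j\in T$. By Proposition \ref{prop maps} and Lemma \ref{lemma kernel}, there is an invertible split map $f$ with $\cC_if=\cC_j$. As $f\in X$, we have $\cC_j=\cG(\alpha+\alpha'x)$ for some $\alpha,\alpha'\in K$, not both zero. For $0\leq n\leq k-2$, the word $\bw x^n$ lies in $\cG$. Thus $\sigma^n(\alpha)\bw_n+\sigma^n(\alpha')\bw_{n+1}$ vanishes at $v_j$, that is,
$$ \sigma^n(\alpha)\,\omega_{j,n}+\sigma^n(\alpha')\,\omega_{j,n+1}=0. $$
If $\alpha\alpha'=0$, then at most one $\omega_{j,n}$ is non-zero. This gives $\dim\cC|_{V_j}\leq1$, which is false. Hence $a_j=-\alpha/\alpha'$ lies in $K^*$, and $\omega_{j,n}=\omega_{j,0}\Nm_n(a_j)$.

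We have proven (\ref{eq LRS}) on all blocks, with $\omega_j=\omega_{j,0}$. These scalars are non-zero because $\cC|_{V_j}\neq0$. Finally, suppose that $a_j$ and $a_{j'}$ have the same norm for distinct $j,j'\in[g]$, and write $a_{j'}=a_j\sigma(\beta)/\beta$. Then $\Nm_n(a_{j'})=\Nm_n(a_j)\sigma^n(\beta)/\beta$, so the evaluations at $\beta\in V_j$ and at $1\in V_{j'}$ are proportional on $\cC$. This is impossible in an MSRD code with $k\geq2$.
\end{proof}

\section{Optimal rates and field sizes of uniform schemes} \label{sec optimal}

In this section, we return to PIR. Set $c=N-k-rt+1\geq1$.

\subsection{Achievability} \label{subsec achievability}

The scheme of \cite[Sec. 4]{MP} works for every square LRS code. We recall it in our notation. Let $x$ act on $V_j=K$ as $a_j\sigma$, so that $\bw_n=\bw_0x^n$. For one iteration, take $U=V$ and
$$ \cD=K+Kx+\cdots+Kx^{rt-1}. $$
The space $K+\cdots+Kx^{r-1}$ projects onto each $\End(V_j)$, and $x^r$ acts on the blocks by distinct scalars. Lagrange interpolation in $x^r$ shows that $\cD$ is $t$-uniform. The product $\cC*\cD$ is spanned by $\bw_0,\ldots,\bw_{k+rt-2}$, so it is an MDS code of redundancy $c$.

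Use $b=c$ rows per file and $k$ iterations. In iteration $u$, every row of the database is queried with an independent uniform element of $\cD$. To the query for row $l$ of the requested file, add the diagonal matrix with a single $1$ in position $u+l-1$. The response is a word of $\cC*\cD$ plus $c$ requested symbols in known, distinct positions, and erasure decoding recovers them. After $k$ iterations, $k$ coded symbols of each row are known, and these determine the file. The scheme is $t$-uniform and has rate $c/N$.

\subsection{Summary of the bounds} \label{subsec summary}

\begin{theorem} \label{th main}
Let $\cC\subseteq\F_{q^e}^N$ be a linear MSRD code of dimension $k\geq1$, with $g$ blocks of length $r$. Assume that $k+rt\leq N$ and $m>2r^2kt+g$.
\begin{enumerate}
\item Every $t$-uniform scheme for $\cC$ has rate $R\leq(N-k-rt+1)/N$.
\item If $\cC$ is a square LRS code, some $t$-uniform scheme attains this bound.
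\item If $r\geq2$, $2\leq k<N-rt$ and $\cC$ is not a square LRS code, then every $t$-uniform scheme for $\cC$ satisfies
$$ R\leq\frac{N-k-rt+1}{N}-\frac{1}{2rN(N-rt)^3}<\frac{N-k-rt+1}{N}-\frac{2}{N^5}. $$
In this range of parameters, this applies to every MSRD code if $q\leq g$ or $r\nmid e$, and hence whenever $q^e<(g+1)^r$.
\end{enumerate}
\end{theorem}
\begin{proof}
The bounds in Items 1 and 3 exceed $1/(2N)$, so we may assume that Lemma \ref{lemma reduction} applies. Item 1 then follows from Proposition \ref{prop lower}. Item 3 follows from Theorem \ref{th inverse} and from $N^4\geq(M+r)^4>4rM^3$. Item 2 was shown in Subsection \ref{subsec achievability}.
\end{proof}

For $s=1$, the excess in Item 3 is a positive integer. So if each iteration is decoded separately, as in \cite{MP}, any other MSRD code loses at least one full symbol per iteration.

\subsection{Example} \label{subsec example}

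Take $g=3$, $r=2$, $k=2$ and $t=1$, so that $N=6$ and $M=4$, and let $m\geq20$. The largest rate of a $1$-uniform scheme for an MSRD code is $1/2$. The smallest field in which it is attained is $\F_{16}$, with $q=4$.

Now suppose that the servers, or the network code between them and the user, work over $\F_2$ or $\F_3$. MSRD codes exist for all $e\geq6$ \cite{gabidulin}. However, for each of them and each $1$-uniform $\cD$, we have $\dim(\cC*\cD)\geq s(3+1/256)$. So the rate is at most $1/3$ with one iteration, and at most $1/2-1/1536$ with any number of iterations.

\section{Further considerations} \label{sec further}

\subsection{Unequal localities} \label{subsec unequal}

Let the localities now be $r=r_1\geq r_2\geq\cdots\geq r_g\geq1$. Put $V_j=\F_q^{r_j}$, $U_j=\F_q^{sr_j}$, $N=\sum_jr_j$ and $\tau=r_1+\cdots+r_t$. Definitions \ref{def MSRD} and \ref{def scheme} carry over, with server $j$ returning $r_j$ symbols per iteration. Lemma \ref{lemma reduction} holds with the same proof, and Lemma \ref{lemma information} holds with $r_j$ in place of $r$.

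According to \cite[Subsec. 5.1]{MP}, the scheme extends to this setting with rate $(N-k-\tau+1)/N$. No construction is given there. The following result shows that it cannot be a $t$-uniform scheme.

\begin{theorem} \label{th unequal}
Assume that $r_g<r$, $k\geq1$, $k+\tau\leq N$ and $m>2r^2kt+g$. Then every $t$-uniform scheme for a $k$-dimensional linear MSRD code has rate
$$ R\leq\frac{N-k-\tau+1}{N}-\frac{1}{2rN}. $$
\end{theorem}
\begin{proof}
By Lemma \ref{lemma reduction}, it suffices to show that $\cE=\cC*\cD$ has dimension at least $s(k+\tau-1)+s/(2r)$ for every $t$-uniform $\cD$.

Let $A$ be the longest initial segment of $t+1,\ldots,g$ with $\dim V_A\leq k-1$, and put $\rho=k-1-\dim V_A$. Since $k+\tau\leq N$, we have $g\notin A$. If $\rho=0$, let $i=g$. Otherwise, let $i$ be the smallest index outside $[t]\cup A$. In both cases $\rho<r_i$. Put $T'=\{2,\ldots,t\}$, $\cX=\cD(U_{T'})$ and $B=T'\cup A\cup\{i\}$.

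The restriction $\cE|_{U_B}$ is the full space. Indeed, $\cE|_{U_{T'}}$ is full by uniformity. For $j\in A\cup\{i\}$, the code $\cC(V_{A\setminus\{j\}})*\cX$ vanishes on $U_{T'}\oplus U_{A\setminus\{j\}}$ and is full on $U_j$. Taking the blocks in the order $T'$, $A$, $i$ gives a triangular system. Hence
$$ \dim\cE|_{U_B}=s(\tau-r+k-1-\rho+r_i). $$

Let $P\subseteq V_i$ have dimension $\rho$, let $\cX_P=\{D\in\cX\mid D(U_i)\subseteq P\}$, and take a non-zero $\bz\in\cC(P\oplus V_A)$. Then $\bz\cX_P\subseteq\cE(U_B)$. The space $\cX_P$ has codimension $sr_i(r_i-\rho)$ in $\cX$, so
$$ \dim\cX_P|_{U_1}\geq s\big(r^2-r_i(r_i-\rho)\big). $$
Lemma \ref{lemma information}, applied on the first block, now gives
$$ \dim\cE\geq s(k+\tau-1)+s(r_i-\rho)(1-r_i/r). $$
If $r_i<r$, the last term is at least $s/r$, and we are done.

If $r_i=r$, then $\rho\geq1$ and $i\neq g$. As in (\ref{eq sum}), we may choose $P$ with $\dim\cX_P|_{U_g}\geq sr_g^2/r$. Take an information set of $\langle\bz\cX_P\rangle_\F$ on $U_g$, of size $h_g$. Extend it by $h_1$ vectors of $U_1$ to an information set on $U_g\oplus U_1$. Lemma \ref{lemma information} gives $h_g\geq sr_g/r$. Since $\bz$ is injective on both $V_g$ and $V_1$, the proof of that lemma gives $r_gh_g+rh_1\geq\dim\cX_P|_{U_1}\geq sr\rho$. Therefore
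$$ \dim\cE(U_B)\geq h_g+h_1\geq s\rho+h_g\Big(1-\frac{r_g}{r}\Big)\geq s\rho+s\,\frac{r_g(r-r_g)}{r^2}\geq s\rho+\frac{s}{2r}. $$
Adding $\dim\cE|_{U_B}=s(\tau+k-1-\rho)$ completes the proof.
\end{proof}

\subsection{The boundary cases} \label{subsec boundary}

Item 3 of Theorem \ref{th main} does not extend to $k=1$ or $k=N-rt$. Let $e=r$ and let $\boldsymbol\beta\in\F^r$ be a basis of $\F$ over $\F_q$.

For $k=1$, the code spanned by $(\boldsymbol\beta,\ldots,\boldsymbol\beta)$ is MSRD for every $g$. The map $Q_j\mapsto\boldsymbol\beta Q_j$ is a bijection onto $\F^{rs}$, so a server can return arbitrary $\F$-linear combinations of the file symbols. The scheme of \cite{hollanti} for replicated storage then has rate $1-t/g=c/N$ whenever $g\leq q^r$. Thus $q>g$ is not needed.

For $k=N-rt$, the map $Q_j\mapsto Q_j\boldsymbol\beta^T$ is a bijection from $r\times r$ matrices to $\F^r$. By multiplying each response by $\boldsymbol\beta^T$, the user can run the scheme of \cite{razan}, whose queries are masked by the dual code $\cC^\perp$. This is $t$-uniform and has rate $1/N=c/N$ for every MSRD code.

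\subsection{Non-uniform queries and MDS codes} \label{subsec hypotheses}

Both main hypotheses are needed in Item 1 of Theorem \ref{th main}. Assume that $r\geq2$ and $k=r\kappa$.

Let $\cC$ be a square LRS code and put $y_j=\Nm_r(a_j)$. On $V_j$ we have $\bw_{n+r}=y_j\bw_n$, and $\bw_0,\ldots,\bw_{r-1}$ restrict to a basis of $\F^r$. In these bases, $\cC$ consists of $r$ interleaved $(g,\kappa)$ Reed--Solomon codes with evaluation points $y_j\in\F_q$. Scalar query matrices act on each of them separately. The scheme of \cite{hollanti} then gives the rate
\begin{equation} \label{eq larger}
\frac{g-\kappa-t+1}{g}=\frac{N-k-rt+r}{N}.
\end{equation}
These queries are private against $t$ servers, but they are not $t$-uniform.

Next, assume that $r\mid q-1$ and $q>N$. Let $\cC$ be the Reed--Solomon code of dimension $k$ whose blocks of evaluation points are $g$ cosets of the group of $r$th roots of unity in $\F_q^*$. Write polynomials as $\sum_{n<r}z^nf_n(z^r)$. This exhibits the same interleaved structure, now after changes of basis over $\F_q$, which the user can absorb into the queries. The $r$ layers can thus be queried independently, and the rate (\ref{eq larger}) is attained by a $t$-uniform scheme. So ``MSRD'' cannot be weakened to ``MDS''. Our results do not cover outer codes that are maximally recoverable only for particular local codes.

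\end{document}
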